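# On the Price of an Infeasible Start in the Physarum Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Physarum dynamics solves a feasible linear program with positive costs from every positive start $s$. We determine how much an infeasible start can cost in terms of an arithmetic parameter $\lambda$, the length of a shortest nonzero integer vector in the plane spanned by $b$ and $As$. Suppress factors polynomial in the dimension, the costs, the subdeterminants, the bit lengths, the time horizon and the inverse accuracy. Then the trajectory has length at most $\lambda$ in logarithmic coordinates, and the Euler method with adaptive steps finds a nearly feasible, nearly optimal point in $\lambda^2$ steps.

Our main result is that both exponents are optimal, already for transshipment with unit costs. For every $\delta>0$ there are instances, with $\lambda$ exponential in a power of their size, on which following the trajectory by polynomial pieces requires $\lambda^{1-\delta}$ coefficients. On the same instances the Euler method requires $\lambda^{2-\delta}$ steps for every choice of step sizes that keeps the iterates positive.

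## 1. Introduction

The slime mold *Physarum polycephalum* finds shortest paths in a maze [NYT00], and models of this behavior have led to a dynamical system for linear programming [IJNT11, JZ12]. Straszak and Vishnoi [SV16] proved that this system converges to an optimum from every positive point, including points that violate the constraints. They stress this as a difference from interior point methods. Their efficiency theorem for the discretized system, however, assumes a feasible start.

This leaves two questions. (1) How complicated can the trajectory from an infeasible start be? (2) How many discrete steps are needed when the step sizes are chosen as well as possible? We answer both in the worst case, with matching exponents.

**The Physarum Dynamics for Linear Programming.** Consider a feasible program
$$\min\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$
where $A\in\mathbb Z^{m\times n}$ has rank $m$, $b\in\mathbb Z^m\setminus\{0\}$ and $c\in\mathbb Z^n_{>0}$. For $x>0$ put
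$$W=\mathrm{Diag}(x_i/c_i),\qquad L=AWA^\top,\qquad p=L^{-1}b,\qquad q=WA^\top p.$$
The *trajectory* is the solution of $\dot x=q-x$ with $x(0)=s>0$. A *run* is a sequence
$$x(k+1)=(1-h_k)x(k)+h_kq(k),\qquad x(0)=s,$$
with any step sizes $h_k>0$ for which all iterates are positive.

Let $C_s=\sum_ic_i$, let $\mathcal D$ be the largest absolute subdeterminant of $A$, and let $M^{-1}\le s_i\le M$. If $As=b$ and $c^\top s\le M\cdot\mathrm{opt}$, then a run with a suitable fixed step is $(1+\varepsilon)$-optimal after $\mathrm{poly}(\mathcal D,C_s,1/\varepsilon)\ln M$ steps [SV16, Theorem 1.3].

**Our Contributions.** Define the *lattice length* of the start by
$$\lambda=\min\{\|g\|_1:\ g\in\mathbb Z^m\setminus\{0\},\ \operatorname{rank}[\,g,\ b,\ As\,]\le2\}.$$
Always $\lambda\le\|b\|_1$. Write $\Gamma=n\mathcal DC_s$ and $\Lambda_0=\Gamma+\ln(M\|b\|_1)$.

**Theorem 1.1 (Upper Bounds from Any Start).** *For every program as above and every $s>0$:*

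1. *The trajectory satisfies $\int_0^{T}\|\frac{d}{dt}\ln x(t)\|_\infty\,dt=O(\lambda\,\Gamma^4(T+\Lambda_0))$.*
2. *For $0<\varepsilon\le1/2$, an explicit step size rule gives a run with $\|Ax(k)-b\|_\infty\le\varepsilon$ and $c^\top x(k)\le(1+\varepsilon)\,\mathrm{opt}$ after $k=O(\lambda^2\,\Gamma^8\Lambda_0/\varepsilon^2)$ steps.*

A feasible start has $\lambda=1$. Every start of a shortest path problem has $\lambda\le2$. The all-ones start has $\lambda\le n^2\mathcal D$, so from this start the number of steps depends only logarithmically on $b$, without any change to the program.

Our main results show that neither power of $\lambda$ can be lowered. Fix $\delta\in(0,1)$. For some $\gamma>0$ and infinitely many $n$, we construct a *hard instance*. It is a transshipment problem with $n$ arcs and unit costs, so $\mathcal D=1$ and $C_s=n$. It has a start $s$ and a feasible point $f$ such that
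$$2^{n^\gamma}\le\|b\|_1\le2^n,\qquad 2^{-n}\le f_i\le s_i\le2^n .$$

**Theorem 1.2 (The Exponent of the Trajectory Is One).** *On the hard instance there are a coordinate $i$, a number $\vartheta>0$ and at least $\|b\|_1^{1-\delta}$ successive times in $[0,n]$ at which $x_i(t)$ is alternately below $2^{-n^\gamma}\vartheta$ and above $2^{n^\gamma}\vartheta$.*

*Consequently, suppose a curve $\tilde x$ is coordinatewise within a factor $2^{n^\gamma}$ of the trajectory on $[0,n]$. If it has $k$ pieces, on each of which $\tilde x$ or $\ln\tilde x$ is a polynomial of degree less than $k'$, then $kk'\ge\|b\|_1^{1-\delta}\ge\lambda^{1-\delta}$.*

**Theorem 1.3 (The Exponent of the Discretization Is Two).** *On the hard instance, every run satisfies*
$$\|Ax(k)-b\|_\infty\ge\|b\|_1\quad\text{and}\quad c^\top x(k)\ge2\,\mathrm{opt}$$
*for all $k\le\|b\|_1^{2-\delta}$, and hence for all $k\le\lambda^{2-\delta}$.*

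Here $\Gamma$ and $\Lambda_0$ are polynomial in $n$, so larger powers of them cannot make up for a smaller power of $\lambda$ in Theorem 1.1. The same program is solved in $\mathrm{poly}(n,1/\varepsilon)$ steps from $f$.

Theorem 1.2 covers integrators of every order, provided they follow the trajectory. Theorem 1.3 concerns only the Euler method, but allows it to leave the trajectory.

**Related Work.** The closest work is by Becker et al. [BBKKM19]. They extend the discrete analysis to *strongly dominating* starts, with bounds polynomial in $\|b\|_1$. They handle other starts by adding a column to the program, as was done for flows in [BBDKM13, SV16b]. They also prove that a fixed step $h$ needs $\Omega(\mathrm{opt}\,\ln(1/\varepsilon)/(h\cdot\mathrm{gap}))$ steps on two parallel arcs, where gap is the difference of the two costs.

For feasible starts, Lee and Vempala [LV17] follow the trajectory by collocation, and Bonifaci [Bon16] suggests that Runge–Kutta methods may improve on Euler's. Theorem 1.2 limits such methods when they follow an infeasible trajectory. It says nothing about feasible ones.

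Our counter is a large-radix variant of the parametric minimum cut examples of Carstensen [Car83] and Mulmuley [Mul99]. Complicated trajectories are a known obstacle for interior point methods [MS89, ABGJ18]. For Theorem 1.3 we need a further ingredient, a network that amplifies the errors of the discretization.

## 2. Technical Overview

After rescaling, $Ax$ moves along a line, and $c_i\ln x_i$ is a linear function of a dual vector $y$ minus a nonnegative error. We call this error *wear*. In a network, think of $y_v$ as the height of node $v$ and of each arc as a rope. A rope limits how far its tail can rise above its head, and it carries substantial flow only when taut. A step that moves its ends by $z$ relative to each other lengthens it by about $z^2/(2c_i)$.

For the upper bounds, let $g$ attain $\lambda$. By integrality, moving $y$ forces $g^\top y$ to move, essentially in one direction. The range of $g^\top y$ is about $\lambda$, so the total movement is about $\lambda$. With steps of length $1/\lambda$ the wear stays small, and there are $\lambda^2$ steps.

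For the lower bounds we build a *counter*, a small network between a top node and a bottom node. If these two nodes are held far apart, the nodes between them must pass through $N\approx\|b\|_1$ configurations. This proves Theorem 1.2.

A run can escape the counter by wearing out its ropes. We therefore give these ropes a large cost $K$, so that they wear slowly, and add *soft* ropes of cost $1$, which wear $K$ times faster. Once the counter has finished, the soft ropes are pulled taut, and their length determines the distance between the top and bottom of a second counter. A run with at most $N^2$ steps multiplies this distance by a large factor at every counter. After a few counters, more wear is required than the run can produce.

**Organization of the Paper.** Section 3 defines heights and wear, and Section 4 proves Theorem 1.1. Section 5 constructs the hard instance. Section 6 proves Theorems 1.2 and 1.3.

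## 3. Preliminaries

**Rescaling.** Let $a_i$ be the columns of $A$, and consider a run with all $h_k<1$. Define the *time* $\tau=\prod_{k'<k}(1-h_{k'})^{-1}$ and put $u=\tau x$. Scaling $x$ does not change $q$. Hence a step that increases $\tau$ by $\Delta$ takes the form
$$u_i'=u_i+\Delta q_i=u_i\Big(1+\frac{a_i^\top\pi}{c_i}\Big),\qquad \pi=\Delta\,L(u)^{-1}b=\frac{h}{1-h}\,p(x).\tag{1}$$
In particular, $Au=As+(\tau-1)b$.

**Heights and Wear.** Let $\psi(z)=z-\ln(1+z)\ge0$. Summing over the steps made so far, define the *heights* $y=\sum\pi$ and the *wear* $\omega_i=\sum c_i\psi(a_i^\top\pi/c_i)$. By (1),
$$a_i^\top y=c_i\ln(u_i/s_i)+\omega_i.\tag{2}$$
The trajectory satisfies (2) with $\tau=e^t$, $y=\int p\,dt$ and $\omega=0$. This identity underlies the entropy interpretation in [SV16].

Since $\psi(z)=\int_0^z\frac{t}{1+t}dt$, for every $Q\ge1$ we have
$$\psi(z)\le z^2\quad(z\ge-\tfrac12),\qquad\qquad\psi(z)\ge\frac{z^2}{2Q}\quad(-1<z\le Q-1).\tag{3}$$

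The state of a run at an intermediate time is obtained by shortening the step that crosses this time. The shortened sequence is again a run. With this convention, $y$ is piecewise linear in $\tau$ and each $\omega_i$ is nondecreasing.

**Two Known Bounds.** For every $x>0$, Lemma 5.2 and Corollary 5.5 of [SV16] give
$$\|A^\top L^{-1}a_i\|_\infty\le\mathcal Dc_i/x_i,\qquad\|q\|_\infty\le n\mathcal D^2\|b\|_1.\tag{4}$$

## 4. Upper Bounds

Fix $0<\xi\le1/2$ and use the rule
$$h_k=\frac{\xi}{\xi+\|A^\top p(k)\|_\infty}.$$
Then $\|A^\top\pi\|_\infty=\xi$ in every step, so the iterates are positive. After $k$ steps, put
$$\Lambda=\ln\tau+2\Lambda_0,\qquad B=C_s\Lambda+k\xi^2.$$
By (4) we have $\ln(u_i/s_i)\le\Lambda$, and by (3) we have $\omega_i\le k\xi^2$. Thus $a_i^\top y\le B$. Let $x^\star$ be an optimal vertex.

### 4.1 Basic Results

The first lemma uses the classical determinant formula for weighted least squares (compare [BT90]).

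**Lemma 4.1.** *For every $g\in\mathbb Z^m$, $\|A^\top L^{-1}g\|_\infty\le\mathcal D\,g^\top L^{-1}g$.*

*Proof.* Apply the Cauchy–Binet formula to $\det(L+vv^\top)-\det L$ and polarize. This gives
$$\det L\cdot v^\top L^{-1}v'=\sum_{|I|=m-1}\Big(\prod_{i\in I}W_{ii}\Big)\det[A_I,v]\,\det[A_I,v'].$$
Since $\det[A_I,g]$ is an integer, $|\det[A_I,a_i]\det[A_I,g]|\le\mathcal D\det[A_I,g]^2$. Sum over $I$. ∎

**Lemma 4.2.** *During the first $k$ steps, $\|A^\top y\|_\infty\le n\mathcal DB$.*

*Proof.* Every vector of a subspace of $\mathbb R^n$ is a sum of at most $n$ support-minimal vectors of the subspace that agree with it in sign [Roc69]. Let $\zeta=A^\top\nu$ be such a summand of $A^\top y$. Its entries are proportional to subdeterminants of $A$, so the nonzero ones differ in absolute value by a factor of at most $\mathcal D$.

Suppose $\zeta\le0$. On its support $a_i^\top y<0$, so $u_i<s_i$ by (2). Hence $(u-s)^\top\zeta>0$. But $(u-s)^\top\zeta=(\tau-1)b^\top\nu=(\tau-1)\zeta^\top x^\star\le0$, a contradiction.

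So $\zeta$ has a positive entry. That entry is at most $B$, which gives $\|\zeta\|_\infty\le\mathcal DB$. ∎

**Lemma 4.3.** *There is $\Gamma_1=O(\Gamma^4)$, with $\Gamma_1\ge1$, such that $k\xi\le\Gamma_1\lambda(\Lambda+k\xi^2)$.*

*Proof.* Let $g$ attain $\lambda$. Expressing $g$ in a basis of columns by Cramer's rule shows that
$$|g^\top v|\le n\mathcal D\lambda\|A^\top v\|_\infty\quad\text{for all }v.\tag{5}$$
If $g$ is parallel to $b$, Lemma 4.1 gives $k\xi\le\mathcal D|g^\top y|$. The claim then follows from (5) and Lemma 4.2.

Otherwise $As+(\tau_*-1)b=\mu g$ for some reals $\tau_*$ and $\mu$, so $(\tau-\tau_*)b=Au-\mu g$. For a step starting at $\tau\ne\tau_*$, write
$$\pi=\pi'+\pi'',\qquad\pi'=\frac{\Delta}{\tau-\tau_*}L(u)^{-1}Au,\qquad\pi''=-\frac{\mu\Delta}{\tau-\tau_*}L(u)^{-1}g.$$
Put $\rho=\Delta/|\tau-\tau_*|$. By (4), $\|A^\top\pi'\|_\infty\le\rho\mathcal DC_s$. By Lemma 4.1, $\|A^\top\pi''\|_\infty\le\pm\mathcal Dg^\top\pi''$, where the sign depends only on the side of $\tau_*$ on which $\tau$ lies. Applying (5) to $\pi'$ gives
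$$\xi\le\pm\mathcal Dg^\top\pi+2n\mathcal D^3C_s\lambda\,\min(\rho,\xi)\tag{6}$$
when $\rho\le\xi$. When $\rho>\xi$, including the case $\tau=\tau_*$ and $\rho=\infty$, (6) follows by applying (5) to $\pi$.

Now sum (6) over the steps. The sign changes at most once, so the first terms add up to at most $3n^2\mathcal D^3\lambda B$. It remains to show that $\sum\min(\rho,\xi)=O(n\mathcal DB)$.

By (2) and Lemma 4.2, $u_i\ge e^{-3n\mathcal DB}$. Since $\xi=\Delta\max_ic_i|q_i|/u_i$, every step has $\Delta\ge\xi\Delta_0$, where $\Delta_0=e^{-4n\mathcal DB}$. There are three kinds of steps.

- At most $2/\xi+1$ steps start within $\Delta_0$ of $\tau_*$. They contribute at most $3$.
- A step starting further to the right has $\min(\rho,\xi)\le2\ln\frac{\tau+\Delta-\tau_*}{\tau-\tau_*}$.
- Every step starting further to the left, except the last such step, has $\rho\le\ln\frac{\tau_*-\tau}{\tau_*-\tau-\Delta}$.

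The logarithms telescope. The total is at most $4+3\ln(1+e^\Lambda/\Delta_0)=O(n\mathcal DB)$. ∎

### 4.2 The Proof of Theorem 1.1

For $\xi\le1/(2\Gamma_1\lambda)$, Lemma 4.3 gives
$$k\xi\le2\Gamma_1\lambda\Lambda.\tag{7}$$
The vector field is smooth and the trajectory exists for all time [SV16, Theorem 1.1]. So as $\xi\to0$, the runs converge to the trajectory uniformly for $\ln\tau\le T$, and $k\xi=\sum\|A^\top\pi\|_\infty$ converges to $\int_0^T\|A^\top p\|_\infty dt$. Since $|\frac d{dt}\ln x_i|\le|a_i^\top p|+1$, part 1 follows.

For part 2, take $\xi=\varepsilon/(2\Gamma_1\lambda)$ and $k=\lceil10\Lambda_0/\xi^2\rceil$. Any upper bound on $\lambda$ may be used in its place. By (7), $k\xi^2\le\varepsilon\Lambda$. Hence
$$\omega_i\le\varepsilon\Lambda,\qquad\Lambda\ge10\Lambda_0/\varepsilon,\qquad\tau\ge e^{9\Lambda_0}/\varepsilon.$$
Both $\|As-b\|_\infty$ and $\|s-x^\star\|_1$ are at most $e^{2\Lambda_0}$. As $Ax-b=(As-b)/\tau$, the residual is at most $\varepsilon$.

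For the cost, note that $\mathrm{opt}\ge1/\mathcal D$. From (2), Lemma 4.2 and $x_i\ln x_i\ge-1$ we obtain
$$\begin{aligned}(Ax)^\top y&\ge(\ln\tau-\ln M)\,c^\top x-C_s\ge(1-\varepsilon)\Lambda\,c^\top x-\varepsilon\Lambda\,\mathrm{opt},\\ b^\top y&=\textstyle\sum_ix_i^\star\,a_i^\top y\le(1+\varepsilon)\Lambda\,\mathrm{opt},\\ (Ax-b)^\top y&\le\|s-x^\star\|_1\,n\mathcal DB/\tau\le\varepsilon\Lambda\,\mathrm{opt}.\end{aligned}$$
Thus $(1-\varepsilon)c^\top x\le(1+3\varepsilon)\,\mathrm{opt}$. Replacing $\varepsilon$ by $\varepsilon/8$ finishes the proof. ∎

## 5. The Hard Instance

From now on $A$ is an incidence matrix, and $(Au)_v$ is the net outflow of node $v$. We keep all rows, so that $L^{-1}$ denotes the pseudo-inverse. Deleting one row per component changes neither the trajectory nor the runs, and it decreases $\|b\|_1$ by a factor of at most two.

We use integer costs. To obtain unit costs, replace each column of cost $c_i$ by a path of $c_i$ arcs, all with the same initial value. The path has the same resistance as the column and its arcs carry the same current, so they all evolve exactly as the column does.

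### 5.1 The Construction

Fix an integer $\kappa\ge10/\delta$, and let $d$ be a sufficiently large multiple of $\kappa$. Put
$$R=4d+1,\quad Z=R^d,\quad N=(d+1)^d,\quad r=d/\kappa+1,$$
$$Q=d^5,\quad K=Q^{\kappa+5},\quad C=KQ^3,\quad\sigma_j=Zd^{3(r-j)}.$$

**Nodes.** The main component has *levels* $0,\dots,r$. Level $j$ has a top node $\alpha_j$ and a bottom node $\beta_j$.

Each level $j\ge1$ also has $2d^2$ *switches*, one for each side (left or right), position $l\in[d]$ and rank $\rho\in[d]$. A switch $v$ consists of two nodes $v^-$ and $v^+$. Its weight is $w_v=R^{d-l}$ and its threshold is $\theta_v=(\rho-\frac12)w_v$. Every threshold, and the total weight of each side, is less than $Z/4$.

A left switch $v$ and a right switch $v'$ of the same level are *neighbors* if their positions differ. For each such pair the level has a node $z_{vv'}$.

**Arcs.** A *soft* arc is one column of cost $1$. A *stiff* arc consists of two parallel columns, of costs $1$ and $K$, and its flow is the sum of their flows. The table lists the arcs for $1\le j\le r$ and defines two vectors $\phi$ and $\bar s$.

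| arc | type | $\phi$ | $\bar s$ |
|---|---|---|---|
| $\beta_j\to v^-$, $v$ left | soft | $\sigma_j$ | $T_jw_v(Z+\theta_v)$ |
| $v^+\to\alpha_j$, $v$ left | soft | $\sigma_j+w_v$ | $0$ |
| $\beta_j\to v^-$, $v$ right | soft | $\sigma_j+w_v$ | $0$ |
| $v^+\to\alpha_j$, $v$ right | soft | $\sigma_j$ | $T_jw_v(Z+\theta_v)$ |
| $v^-\to v^+$ | stiff | $0$ | $7Z\sigma_jT_j$ |
| $v^-\to z_{vv'}$, $v$ left | stiff | $0$ | $0$ |
| $v'^-\to z_{vv'}$, $v'$ right | stiff | $0$ | $T_jw_vw_{v'}$ |
| $z_{vv'}\to\alpha_j$ | stiff | $0$ | $0$ |
| $\alpha_{j-1}\to\alpha_j$ and $\beta_j\to\beta_{j-1}$ | stiff | $\sigma_j$ | $0$ |
| $v^+\to\alpha_{j+1}$ and $\beta_{j+1}\to v^-$, if $j<r$ | stiff | $0$ | $0$ |

The arcs of the last two rows join different levels and are called *links*. There is also a *base* arc $\alpha_0\to\beta_0$, a single column of cost $C$ with $\phi=\sigma_0$ and $\bar s=0$. The main component has at most $Q$ nodes and at most $Q$ arcs.

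A second component, the *brake*, is a directed cycle of two columns. One has cost $C^3$ and $\phi=C^3+1$. The other has cost $1$ and $\phi=1$. Both have $\bar s=0$.

Finally, set
$$b=A\phi,\qquad T_j=(4Z\|b\|_1)^j.$$

**The Start.** The support of $\phi$ connects all nodes of the main component except the nodes $z_{vv'}$. An arc with $\phi=0$ either joins two of these connected nodes or lies on a directed two-arc path between them. Close this arc or path to a cycle through the support of $\phi$, and push $1/(2Q)$ units around the cycle.

Doing this for every such arc turns $\phi$ into a positive feasible flow $f$. Let $s=f+\bar s$, with values on stiff arcs split equally between the two columns. Then at all times
$$Au=A(\tau\phi+\bar s).\tag{8}$$

**Sizes.** The entries of $b$ sum to zero on each level. The values of $\phi$ on the arcs touching levels $\ge j$ sum to at most $5d^2\sigma_j$. Hence
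$$\sum_{v\text{ in levels}\ \ge j}|b_v|\le10d^2\sigma_j.\tag{9}$$
Since $Z\le4^dN$ and $d^{3r}\le d^3N^{3/\kappa}$, we have $4^d\le\|b\|_1\le N^{1+4/\kappa}$. After subdivision there are $n=d^{O(\kappa)}$ arcs, so $d\ge n^\gamma$ for some $\gamma=\gamma(\delta)>0$.

The *window* of level $j$ is $I_j=[ZT_j,2ZT_j]$. We only consider times $\tau\le2ZT_{r-1}$. As $\ln T_r=O(d^2\ln d)$, each of $\tau$, $s_i$, $1/f_i$ and $u_i/s_i$ is at most $e^Q\le2^n$. This verifies the size bounds stated in the introduction.

### 5.2 Basic Results

The next two lemmas hold for the trajectory and for all runs with $h_k<1$. Section 6.3 shows that every run on this instance has $h_k<1$.

**Lemma 5.1.**

1. *The base carries at least $\tau\sigma_0/2$.*
2. *If $\tau\ge32ZT_j$, every soft arc of level $j$ carries at least $1$.*
3. *If $\tau\le2ZT_j$, every arc $v^-\to v^+$ of level $j$ carries at least $1$, and $u\ge\bar s/2$ on every arc of the levels above $j$.*

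*Proof.* Let $U$ consist of the top nodes, the nodes $z_{vv'}$ and the right switches of all levels above $j$. No arc leaves $U$, and no arc with $\bar s>0$ enters it. By (8), the flow entering $U$ is at most $5d^2\sigma_{j+1}\tau\le\tau\sigma_j/4$. In particular, this bounds the total flow on the links into $\alpha_{j+1}$.

The remaining nodes of those levels form a set that no arc enters and no arc with $\bar s>0$ leaves. This gives the same bound for the links out of $\beta_{j+1}$.

Part 1 now follows from conservation at $\alpha_0$.

For part 2, the net outflow of $v^+$ and the net inflow of $v^-$ are at least $\tau\sigma_j-8Z\sigma_jT_j\ge3\tau\sigma_j/4$. Whatever the link does not carry must use the soft arc.

For part 3, the net inflow of $v^+$ is at least $7Z\sigma_jT_j-2Z\sigma_jT_j-2\sigma_j\tau\ge1$. Moreover, an electrical flow carries at most $\|b\|_1$ on any arc, so $u\ge\bar s-\tau\|b\|_1\ge\bar s-T_{j+1}/2$. Above level $j$, every nonzero value of $\bar s$ is at least $T_{j+1}$. ∎

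### 5.3 The Counter

Let $1\le j<r$. The *marked times* of level $j$ are the $N$ distinct times
$$\tau=T_j(Z+\mu)\in I_j,\qquad\mu=\sum_{l=1}^d\mu_lR^{d-l},\quad\mu_l\in\{0,\dots,d\}.$$
A *split* is a partition of the nodes of level $j$, together with $\alpha_{j+1}$ and $\beta_{j+1}$, into *high* and *low* nodes. We require that both top nodes are high, both bottom nodes are low, and no arc goes from high to low. A split is *clean* if every arc from low to high carries less than $1$.

By Lemma 5.1(3), a split that is clean at a time in $I_j$ keeps $v^-$ and $v^+$ together. Call a switch *on* if it is left and high, or right and low.

**Lemma 5.2.** *If a split is clean at a marked time, then a switch of position $l$ and rank $\rho$ is on if and only if $\rho\le\mu_l$. In particular, no split is clean at two marked times.*

*Proof.* Write $T=T_j$. For a switch $v$, let $F_v$ be the net outflow of $\{v^-,v^+\}$. Let $w^{\rm all}$, $w^{\rm low}$ and $w^{\rm on}$ be the total weights of all its neighbors, its low neighbors, and its neighbors that are on. By (8),
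$$F_v=\begin{cases}Tw_v(\mu-\theta_v)&v\text{ left},\\ Tw_v(w^{\rm all}-\mu+\theta_v)&v\text{ right}.\end{cases}$$
The node $z$ shared by $v$ and a neighbor $v'$ has net inflow $Tw_vw_{v'}$.

Suppose $v$ is high. It receives less than $2$ from the bottom nodes. For a low neighbor $v'$, the node $z$ is high and receives less than $1$ from $v'$. It therefore receives at least $Tw_vw_{v'}-1$ from $v$. Thus
$$F_v\ge Tw_vw^{\rm low}-d^2-2.$$

Suppose $v$ is low. It sends less than $1$ to each high node. If $z$ is low, then $v'$ is low and $z$ sends less than $1$ to $\alpha_j$, so $v$ sends at most $Tw_vw_{v'}+1$ to $z$. Thus
$$F_v\le Tw_vw^{\rm low}+d^2+2.$$

For a left switch $w^{\rm low}=w^{\rm on}$, and for a right switch $w^{\rm low}=w^{\rm all}-w^{\rm on}$. Since $d^2+2<T/4$, on both sides we get
$$v\text{ on}\ \Rightarrow\ \mu-\theta_v-w^{\rm on}>-\tfrac14,\qquad v\text{ off}\ \Rightarrow\ \mu-\theta_v-w^{\rm on}<\tfrac14.\tag{10}$$

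Now use induction on the position $l$ of $v$, for both sides at once. Let $n_{l'}$ count the switches that are on at position $l'$ of the side opposite to $v$. By induction $n_{l'}=\mu_{l'}$ for $l'<l$, so
$$\mu-\theta_v-w^{\rm on}=(\mu_l-\rho+\tfrac12)w_v+\sum_{l'>l}(\mu_{l'}-n_{l'})R^{d-l'}.$$
The last sum has absolute value at most $dw_v/(R-1)=w_v/4$. So the expression is at least $1/4$ if $\rho\le\mu_l$, and at most $-1/4$ otherwise. The claim follows from (10). ∎

## 6. Lower Bounds

Let $\operatorname{osc}\pi=\max_v\pi_v-\min_v\pi_v$, where $v$ ranges over the main component. For a run that reaches time $2ZT_j$, stop it at this time and define
$$\Phi_j=\sum_{\text{steps}}(\operatorname{osc}\pi)^2,\qquad\Phi_0=0.$$
The key lemma says that soft arcs record a fixed share of $\Phi_j$, while stiff arcs are barely affected.

**Lemma 6.1 (Wear).** *Every run has $h_k<1$. For a run stopped at time $2ZT_j$, where $1\le j<r$:*

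1. *Every step has $\operatorname{osc}\pi\le Q-1$.*
2. *Every column of cost $K$ has wear at most $\Phi_j/K$.*
3. *Some soft arc of the levels $1,\dots,j$ has wear at least $(\Phi_j-2)/(4Q^3)$.*

We first derive both theorems from this lemma. For the trajectory we set $\Phi_j=0$, so that parts 2 and 3 hold trivially. Define
$$H_j=C+\frac{\Phi_{j-1}}{4Q^3},\qquad\eta_j=\frac{H_j}{4Q}\ge\frac{KQ^2}4.$$
The *gap* of a split is the least height of a high node minus the greatest height of a low node. If the gap is at least $2\eta_j$, then by (2) every column from low to high has
$$u_i\le s_ie^{-2\eta_j/K}\le e^{-Q^2/3}.\tag{11}$$
Such a split is therefore clean.

**Lemma 6.2 (Separation).** *Let $1\le j<r$ and suppose $\Phi_j\le K\eta_j/2$. Then at every time in $I_j$, level $j$ has a split with gap at least $3\eta_j$.*

*Proof.* Write $\eta=\eta_j$. We use three consequences of (2).

- Every stiff arc $v\to v'$ has $y_v-y_{v'}\le KQ+\Phi_j/K\le\eta$, by Lemma 6.1(2).
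- Every soft arc $v\to v'$ below level $j$, with wear $\omega$, has $y_v-y_{v'}\ge\omega-Q$, by Lemma 5.1(2).
- The base has $y_{\alpha_0}-y_{\beta_0}\ge C\ln(\tau/4)\ge C+1$, by Lemma 5.1(1).

By the first fact, from one level to the next the top node descends by at most $\eta$ and the bottom node rises by at most $\eta$.

If $j\ge2$, take the soft arc given by Lemma 6.1(3) for $j-1$, and let $j'$ be its level. Its wear $\omega$ has not decreased since time $2ZT_{j-1}$. If the arc is $v^+\to\alpha_{j'}$, then
$$y_{\alpha_{j'+1}}\ge y_{v^+}-\eta\ge y_{\alpha_{j'}}+\omega-Q-\eta.$$
If it is $\beta_{j'}\to v^-$, then likewise $y_{\beta_{j'+1}}\le y_{\beta_{j'}}-\omega+Q+\eta$. Summing over the levels, for every $j\ge1$ we obtain
$$\min(y_{\alpha_j},y_{\alpha_{j+1}})-\max(y_{\beta_j},y_{\beta_{j+1}})\ge H_j-(2j+3)\eta\ge3Q\eta.$$

The heights of the nodes of level $j$ cut the interval between these two values into at most $Q$ parts. One part has length at least $3\eta$. Call the nodes above it high and the nodes below it low. By the first fact, no stiff arc goes from high to low. No soft arc does either, since each starts at a bottom node or ends at a top node. ∎

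### 6.1 The Trajectory

**Proof of Theorem 1.2.** Lemma 6.2 with $j=1$ gives a split satisfying (11) at every marked time. Take a left switch $v$ of position $d$ and a right switch $v'$ of position $d-1$. We apply Lemma 5.2 to the arc $v^-\to z_{vv'}$.

If $\mu_{d-1}=\mu_d=0$, then $v$ is low, while $v'$ and hence $z_{vv'}$ are high. So both columns of the arc have $u_i\le e^{-Q^2/3}$.

If $\mu_{d-1}=\mu_d=d$, then $v$ is high and $v'$ is low. The arc then carries at least $T_1-1$, so one of its columns has $u_i\ge1$.

These two cases occur in this order once for each choice of $\mu_1,\dots,\mu_{d-2}$. Hence one of the two columns alternates between the two bounds at least $(d+1)^{d-2}\ge\|b\|_1^{1-\delta}$ times. On $I_1$, the factor $\tau$ in $x=u/\tau$ varies by a factor of at most $2$, and $t=\ln\tau\le n$. Since $Q\ge n^\gamma$, the first statement follows.

For the second statement, $\tilde x_i-\vartheta$ alternates in sign at these times, as does $\ln\tilde x_i-\ln\vartheta$. A polynomial of degree less than $k'$ alternates in sign at no more than $k'$ points. ∎

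### 6.2 The Discretization

**Lemma 6.3 (Amplification).** *If $1\le j<r$ and a run reaches time $2ZT_j$ within $N^2$ steps, then $\Phi_j\ge Q^\kappa(C+\Phi_{j-1})$.*

*Proof.* Since
$$\frac{K\eta_j}2\ge\frac K{32Q^4}(C+\Phi_{j-1})\ge Q^\kappa(C+\Phi_{j-1}),$$
it suffices to show that $\Phi_j>K\eta_j/2$. Suppose otherwise.

Let $\tau<\tau'$ be consecutive marked times. By Lemma 6.2, some split has gap at least $3\eta_j$ at time $\tau$, and so is clean. By Lemma 5.2 it is not clean at time $\tau'$, so its gap has dropped below $2\eta_j$. Hence $\operatorname{osc}(y(\tau')-y(\tau))>\eta_j$.

Summing over consecutive marked times gives $\sum\operatorname{osc}\pi\ge(N-1)\eta_j$. By the Cauchy–Schwarz inequality,
$$\Phi_j\ge\frac{(N-1)^2\eta_j^2}{N^2}\ge\frac{\eta_j^2}4>\frac{K\eta_j}2,$$
a contradiction. ∎

**Proof of Theorem 1.3.** Suppose a run reaches time $2ZT_{r-1}$ within $N^2$ steps. Then Lemma 6.3 gives
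$$\Phi_{r-1}\ge CQ^{\kappa(r-1)}=Cd^{5d}>Q^2N^2,$$
which contradicts Lemma 6.1(1). So $\tau<2ZT_{r-1}$ after any $k\le N^2$ steps. Note that $N^2\ge\|b\|_1^{2-\delta}$.

Take a left switch $v$ of level $r$. By (8), $Ax-b=A\bar s/\tau$. The entry of this vector at $v^+$ has absolute value $7Z\sigma_rT_r/\tau\ge14Z^2\|b\|_1$.

By Lemma 5.1(3), the arc $v^-\to v^+$ has $x$-value at least $7Z^2\|b\|_1$. With unit costs $\mathrm{opt}\le n\|b\|_1$, and $n\le Z^2$. Hence $c^\top x\ge2\,\mathrm{opt}$. ∎

### 6.3 The Proof of the Wear Lemma

**The Brake.** The electrical flow on the cheap column of the brake is negative. Positivity therefore forces $h_k<1$, and this column always has $u_i\le1$. By (8), the other column has $u_i\le\tau C^3+1$. So the total conductance of the brake is at most $3\tau$, and a step creates a potential difference of at least $\Delta C^3/(3\tau)$. By (1), positivity of the cheap column requires this to be less than $1$. Thus
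$$\Delta/\tau\le3/C^3.\tag{12}$$

**Upper Sets.** Fix a step starting at time $\tau\le2ZT_j$. Take two consecutive values of $\pi$ on the main component, and call their difference $G$ a *jump*. Its *upper set* $S$ consists of the nodes of the main component whose value is at least the larger one. Let $u(\partial S)$ be the total flow on the arcs cut by $S$, in either direction. Current crosses this cut only outwards, so
$$\Delta\,b(S)=\sum_{i\text{ cut by }S}\frac{u_i}{c_i}|a_i^\top\pi|\ge\frac GC\,u(\partial S).$$

Call $S$ and its jump *safe* if $\tau b(S)\le Q\,u(\partial S)$. A safe jump is at most $CQ\Delta/\tau$. Hence the safe jumps of the step sum to at most $\chi=CQ^2\Delta/\tau$. By (12), $\chi\le3Q^2/C^2$ and $\sum_{\rm steps}\Delta/\tau\le2\ln(2ZT_j)\le2Q$. Therefore
$$\chi\le1,\qquad\sum_{\rm steps}\chi^2\le6Q^5/C\le1.\tag{13}$$

If $S$ cuts the base, it is safe by Lemma 5.1(1) and (9). If no arc enters $S$, then (8) gives $u(\partial S)\ge\tau b(S)$, so again $S$ is safe.

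**Parts 1 and 2.** In all other cases a column of cost $1$ enters $S$, and its positivity forces $G<1$. So every jump is at most $1$, which proves part 1.

A column of cost $K$ is parallel to one of cost $1$, so it has $a_i^\top\pi>-1$. By (3), one step adds at most $(a_i^\top\pi)^2/K$ to its wear. This proves part 2.

**Part 3.** We claim that $S$ is safe whenever it cuts no soft arc of the levels $1,\dots,j$. We may assume that it does not cut the base.

In each of these levels, the top node is on the same side as all nodes $v^+$, and the bottom node is on the same side as all nodes $v^-$. If these two groups are on the same side, then so is the whole level. Indeed, $b$ vanishes at each node $z_{vv'}$, so its potential is an average of the adjacent potentials.

*Case 1: none of the levels $1,\dots,j$ is divided by $S$.* Every cut arc with $\bar s>0$ then lies above level $j$. By (8) and Lemma 5.1(3),
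$$\tau b(S)\le u(\partial S)+\bar s(\partial S)\le3u(\partial S).$$

*Case 2: some of these levels is divided.* Let $j'$ be the first one. The earlier levels contribute nothing to $b(S)$, so $b(S)\le10d^2\sigma_{j'}$ by (9).

Let $X\ni\alpha_{j'}$ and $Y\ni\beta_{j'}$ be the two parts of the level. We have $b(Y)=-b(X)=\sigma_{j'}-\sigma_{j'+1}$, and no arc with $\bar s>0$ goes from $X$ to $Y$. By (8), at least $\tau\sigma_{j'}/2$ units enter $X$, and at least that many leave $Y$.

Every arc entering $X$ comes from $Y$ or from level $j'-1$. Every arc leaving $Y$ goes to $X$ or to level $j'-1$. Level $j'-1$ is undivided, so $S$ separates it from $X$ or from $Y$. One of these two families of arcs is therefore cut entirely. Thus $u(\partial S)\ge\tau\sigma_{j'}/2$, and $S$ is safe. This proves the claim.

By the claim, every unsafe jump is spanned by a soft arc of the levels $1,\dots,j$. With sums taken over these at most $Q$ arcs,
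$$\operatorname{osc}\pi\le\chi+\sum_i|a_i^\top\pi|.$$
By the Cauchy–Schwarz inequality, part 1 and (3),
$$(\operatorname{osc}\pi)^2\le2\chi^2+4Q^2\sum_i\psi(a_i^\top\pi).$$
Summing over the steps and using (13) gives $\Phi_j\le2+4Q^3\max_i\omega_i$. ∎
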